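# THE NUMBER OF SOLUTIONS OF GENERALIZED SET-VALUED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

In this paper, we estimate the number of solutions of Noor's generalized set-valued variational inequality in Hilbert space. The uniqueness asserted in Noor's main theorem can fail when the operator $V$ is multivalued. We keep his strong monotonicity and Lipschitz assumptions and replace his numerical conditions by the weaker requirement that an explicit constant $q$ be less than $1$. Suppose that every value of $V$ has at most $m$ points. If $q<1/3$, there are at most $2^{m-1}$ solutions. This bound is attained, and it fails whenever $q>1/3$ and $m\ge3$. For fixed $q$, the largest possible number of solutions, over all Hilbert spaces, grows like $e^{\Theta(m)}$ if $q<1/\sqrt2$ and like $e^{\Theta(m\log m)}$ if $1/\sqrt2\le q<1$. For compact-valued $V$ and $q<1$, we also characterize uniqueness and give an iteration which converges to the whole solution set.

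*AMS Subject Classification:* 49J40, 47H04, 47H10.

*Keywords and phrases:* Variational inequalities, Multivalued contractions, Number of solutions, Kraft inequality, Iterative algorithms.

## 1. Introduction.

A variational inequality governed by a strongly monotone Lipschitz operator has exactly one solution, see [7]. Motivated by nonsmooth mechanics, Noor [12] introduced a much wider class of problems, involving two multivalued operators $T,V$, a coupling $N(\cdot,\cdot)$ and a change of variable $g$. His main result [12, Theorem 3.1] asserts existence and uniqueness of a solution under strong monotonicity, Lipschitz continuity and several inequalities among the constants. For the later theory of problems involving $g$, see [13], and for recent methods based on monotone pairs of operators, see [9].

Liu and Li [10] observed that monotonicity and Lipschitz continuity together force a multivalued operator to be single-valued. Thus only $V$ contributes any real multivaluedness to Noor's theorem. When it does, uniqueness can fail, and there may even be more solutions than $V$ has values at any point (Example 2.1). We ask how many there can be.

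The problem reduces to finding the fixed points of a multivalued contraction, whose existence is due to Nadler [11]. Schirmer [16] and Alicu and Mark [1] investigated which properties of the values pass to the fixed point set. Ricceri [14] proved that this set is an absolute retract when the values are convex; see also [6]. Saint Raymond [15] studied whether a contraction with only one fixed point must be single-valued there, with affirmative answers for convex values and for small constants. The complexity of finding one fixed point is treated in [18]. We know of no earlier upper bound for the number of fixed points in terms of a bound on the cardinality of the values, when that cardinality may vary from point to point.

Our only numerical hypothesis is $q<1$, where $q$ is defined in (2.3). It follows from just one of Noor's conditions. Let $\nu(m,q)$ be the largest possible number of solutions, over all Hilbert spaces, when every value of $V$ has at most $m$ points. We prove that $\nu(1,q)=1$ and $\nu(2,q)=2$ for all $0<q<1$, and that

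$$
\begin{aligned}
\nu(m,q)&=2^{m-1} &&\text{if } 0<q<1/3,\\
\nu(m,q)&>2^{m-1} &&\text{if } 1/3<q<1,\ m\ge3,\\
\log\nu(m,q)&\asymp m &&\text{if } 0<q<1/\sqrt2,\\
\log\nu(m,q)&\asymp m\log m &&\text{if } 1/\sqrt2\le q<1 .
\end{aligned}
\tag{1.1}
$$

Here $\asymp$ refers to $m\to\infty$, with constants depending only on $q$. The case $m=1$ is Noor's conclusion under weaker conditions. The estimates (1.1) are the main contribution of the paper. They hold equally for the fixed points of multivalued contractions of a Hilbert space.

The reduction to a contraction uses standard arguments. Our uniqueness criterion is of the type considered in [15], and its proof adapts a pursuit strategy of Dorothy, Maity, Shishika and Von Moll [4]. The counting arguments borrow Huffman's merging idea from coding theory [3] and the Caro–Wei inequality from graph theory [2].

In Section 2, we state the problem and the assumptions. In Section 3, we pass to a fixed point problem and prove the upper bounds. Section 4 contains the matching examples. In Section 5, we approximate the whole solution set.

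## 2. Preliminaries.

Let $H\neq\{0\}$ be a real Hilbert space and $K\subset H$ a nonempty closed convex set. We write $C(H)$ for the family of nonempty compact subsets of $H$, $M$ for the Hausdorff metric, $B(x,r)$ for a closed ball, and $|Z|$ for the cardinality of a set $Z$.

Given $T,V:H\to C(H)$, $g:H\to H$ and $N:H\times H\to H$, the problem of [12] is to find $u\in H$, $w\in T(u)$ and $y\in V(u)$ such that $g(u)\in K$ and

$$\langle N(w,y),g(v)-g(u)\rangle\ge0\qquad\text{for all } v\in H \text{ with } g(v)\in K. \tag{2.1}$$

We denote by $S$ the set of all such $u$ and call its elements solutions. We use the structural hypotheses of [12, Theorem 3.1].

**Assumption 2.1.** *There are positive constants $\alpha,\beta,\eta,\mu,\xi,\sigma,\delta$ such that, for all values of the arguments,*

(i) $\langle N(w_1,y)-N(w_2,y),u_1-u_2\rangle\ge\alpha\|u_1-u_2\|^2$ *whenever $w_i\in T(u_i)$;*

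(ii) $\|N(w_1,y_1)-N(w_2,y_2)\|\le\beta\|w_1-w_2\|+\eta\|y_1-y_2\|$;

(iii) $M(T(u_1),T(u_2))\le\mu\|u_1-u_2\|$ *and* $M(V(u_1),V(u_2))\le\xi\|u_1-u_2\|$;

(iv) *$g$ is strongly monotone with constant $\sigma$ and Lipschitz continuous with constant $\delta$.*

Put $L=\beta\mu$. Necessarily $\alpha\le L$ and $\sigma\le\delta$. Define

$$\kappa=\frac{\alpha\sigma-\sqrt{(L^2-\alpha^2)(\delta^2-\sigma^2)}}{\delta}. \tag{2.2}$$

Our numerical condition is

$$\eta\xi<\kappa,\qquad\text{so that}\qquad q:=\frac{\eta\xi}{\kappa}\in(0,1). \tag{2.3}$$

**Remark 2.1.** Noor assumes that $\gamma:=\eta\xi\delta+L\sqrt{1-2\sigma+\delta^2}<\alpha$, together with further conditions [12, (3.2)–(3.5)]. By the Cauchy–Schwarz inequality,

$$\alpha-\delta\kappa=\alpha(1-\sigma)+\sqrt{L^2-\alpha^2}\sqrt{\delta^2-\sigma^2}\le L\sqrt{1-2\sigma+\delta^2}.$$

Hence $\delta(\kappa-\eta\xi)\ge\alpha-\gamma$, and $\gamma<\alpha$ alone implies (2.3). The converse is false: for $g=2I$ and $\sigma=\delta=2$ we have $\kappa=\alpha$, whereas $\gamma>L\ge\alpha$.

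**Example 2.1.** Let $H=K=\mathbb R$, $g=T=I$, $N(w,y)=w-y$ and $0<\xi<1$. With $u^\pm=\max(\pm u,0)$, put

$$V(u)=\{1+\xi u^+,\ 1-\xi u^+,\ -1+\xi u^-,\ -1-\xi u^-\}.$$

All hypotheses of [12, Theorem 3.1] hold, with the other six constants and the step size $\rho$ equal to $1$. Each $V(u)$ has at most three points. Problem (2.1) reads $u\in V(u)$ and has the four solutions $\pm1/(1+\xi)$, $\pm1/(1-\xi)$. The uniqueness proof in [12] breaks down at its formula (3.10), where $\|y_1-y_2\|\le M(V(u_1),V(u_2))$ is applied to arbitrary $y_i\in V(u_i)$.

We need three known results.

**Lemma 2.1** (see [7]). *If $G:H\to H$ is strongly monotone and Lipschitz continuous, there is exactly one $x\in K$ with $\langle G(x),x'-x\rangle\ge0$ for all $x'\in K$. In particular, $G$ is a bijection.*

**Lemma 2.2** (Ekeland [5]). *Let $\psi\ge0$ be continuous on a complete metric space $(X,d)$, let $a_0\in X$ and $\tau>0$. There is $a\in X$ such that $\psi(a)\le\psi(a_0)$ and $\psi(a')\ge\psi(a)-\tau d(a,a')$ for all $a'\in X$.*

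**Lemma 2.3** (Kirszbraun [8]). *A $q$-Lipschitz map from a subset of a Euclidean space $E$ into $E$ has a $q$-Lipschitz extension to $E$.*

**Definition 2.1.** *A map $F:H\to C(H)$ is a $q$-contraction, where $0<q<1$, if $M(F(x),F(x'))\le q\|x-x'\|$ for all $x,x'\in H$.*

## 3. Equivalence and multiplicity theory.

Throughout this section, Assumption 2.1 and (2.3) hold. We first turn (2.1) into a fixed point problem without increasing the cardinality of the values.

**Lemma 3.1.** *For all $u,y\in H$, the set $N(T(u),y)$ consists of one point $A(u,y)$. For each $y\in H$, there is exactly one $u=\Phi(y)$ such that*

$$g(u)\in K,\qquad\langle A(u,y),x-g(u)\rangle\ge0\quad\text{for all }x\in K. \tag{3.1}$$

*The map $F(u)=\Phi(V(u))$ is a $q$-contraction, $|F(u)|\le|V(u)|$, and $S=\{u:u\in F(u)\}$.*

*Proof.* The first assertion is the observation of [10]. Let $w,w'\in T(u)$ and $e=N(w,y)-N(w',y)$. For $t>0$, choose $w_t\in T(u+te)$ with $\|w_t-w'\|\le\mu t\|e\|$. Then

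$$0\le\langle N(w_t,y)-N(w,y),e\rangle\le(Lt-1)\|e\|^2,$$

so $e=0$. Consequently $A(\cdot,y)$ is $\alpha$-strongly monotone and $L$-Lipschitz, and $A(u,\cdot)$ is $\eta$-Lipschitz.

Let $u_1\ne u_2$, and put

$$a=\frac{A(u_1,y)-A(u_2,y)}{\|u_1-u_2\|},\qquad b=\frac{g(u_1)-g(u_2)}{\|g(u_1)-g(u_2)\|}.$$

The components of $a$ and $b$ in the direction of $u_1-u_2$ are at least $\alpha$ and $\sigma/\delta$. Their orthogonal components therefore have norms at most $\sqrt{L^2-\alpha^2}$ and $\sqrt{1-\sigma^2/\delta^2}$. Hence $\langle a,b\rangle\ge\kappa$, that is,

$$\langle A(u_1,y)-A(u_2,y),g(u_1)-g(u_2)\rangle\ge\kappa\|u_1-u_2\|\,\|g(u_1)-g(u_2)\|. \tag{3.2}$$

The map $g$ is a bijection with Lipschitz inverse. By (3.2), the Lipschitz map $x\mapsto A(g^{-1}(x),y)$ is strongly monotone with constant $\kappa/\delta$. Thus Lemma 2.1 defines $\Phi$.

If $u_i=\Phi(y_i)$, adding the two inequalities (3.1) gives

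$$\langle A(u_1,y_1)-A(u_2,y_2),g(u_1)-g(u_2)\rangle\le0.$$

Together with (3.2), this yields $\kappa\|u_1-u_2\|\le\eta\|y_1-y_2\|$. So $F$ is a $q$-contraction. Finally, since $g$ is onto, $(u,w,y)$ with $w\in T(u)$ and $y\in V(u)$ solves (2.1) exactly when $u=\Phi(y)$. $\square$

We say that *$p$ serves $z$ from $x$* if $\|z-p\|\le q\|z-x\|$. If $z\in S$, then $d(z,F(x))\le M(F(z),F(x))\le q\|z-x\|$. Therefore

$$\text{for every } x\in H,\ \text{ every } z\in S \text{ is served from } x \text{ by some } p\in F(x). \tag{3.3}$$

In particular,

$$S\cap B(x,r)\subset\bigcup_{p\in F(x)}B(p,qr). \tag{3.4}$$

The next lemma is a converse to (3.3). The direction $h$ in its proof is modelled on the pursuit law of [4].

**Lemma 3.2.** *The set $S$ is nonempty and compact. For every $x_0\in H$, every $p_0\in F(x_0)$ serves some $z\in S$ from $x_0$.*

*Proof.* The graph $\Gamma$ of $F$ is closed, and hence so is $S$. By (3.3),

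$$\|z-x\|\le\frac1{1-q}\max_{p\in F(x)}\|p-x\|\qquad(z\in S,\ x\in H), \tag{3.5}$$

so $S$ is bounded. If finitely many balls of radius $r$ cover $S$, then by (3.4) and compactness of the values, so do finitely many balls of radius $(1+q)r/2$. Thus $S$ is compact.

Move the origin to $(p_0-q^2x_0)/(1-q^2)$, so that $p_0=q^2x_0$. Then

$$\|z-p_0\|^2-q^2\|z-x_0\|^2=(1-q^2)(\|z\|^2-q^2\|x_0\|^2).$$

We must therefore find $z\in S$ with $\|z\|\le q\|x_0\|$. Fix $t\in(q,1)$ and $\varepsilon>0$, and put

$$\psi(x,p)=\sqrt{\|p-t^2x\|^2+\varepsilon^2}+t\|p-x\|,\qquad\tau=\tfrac12(t-q)(1-t).$$

Apply Lemma 2.2 on $\Gamma$, with the maximum metric and initial point $(x_0,p_0)$, to obtain $(x,p)\in\Gamma$.

Suppose that $p\ne x$, and set

$$a=\frac{p-t^2x}{\sqrt{\|p-t^2x\|^2+\varepsilon^2}},\qquad b=\frac{p-x}{\|p-x\|}.$$

The Fréchet derivative of $\psi$ at $(x,p)$ is $(h,k)\mapsto\langle a+tb,k\rangle-t\langle ta+b,h\rangle$. Moreover,

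$$\|ta+b\|^2-\|a+tb\|^2=(1-t^2)(1-\|a\|^2)\ge0,\qquad\|ta+b\|\ge1-t.$$

Let $h=(ta+b)/\|ta+b\|$. For $s>0$, choose $p_s\in F(x+sh)$ with $\|p_s-p\|\le qs$. Then

$$\psi(x+sh,p_s)-\psi(x,p)\le-(t-q)\|ta+b\|s+o(s)\le-2\tau s+o(s).$$

For small $s$, this contradicts Lemma 2.2. Hence $p=x\in S$, and

$$(1-t^2)\|x\|\le\psi(x_0,p_0)\le(t^2-q^2)\|x_0\|+\varepsilon+t(1-q^2)\|x_0\|.$$

Letting $\varepsilon\downarrow0$ and $t\downarrow q$, we get $d(0,S)\le q\|x_0\|$. This distance is attained by compactness. $\square$

Put $\Lambda=(1+q)/(1-q)$. The following lemma converts a packing bound at a single scale into a bound for $|S|$.

**Lemma 3.3.** *Let $m\ge2$ and $|F(x)|\le m$ for all $x$. Let $0<\theta<1$. Suppose that, for every $r>0$, a ball of radius $qr$ contains at most $\ell$ points of $S$ with mutual distances greater than $\theta r$. Then*

$$|S|\le(1+\ell)^{J(m-1)},\qquad J=1+\left\lceil\frac{\log\Lambda}{\log(1/\theta)}\right\rceil .$$

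*Proof.* Let $Z\subset S$ be finite and nonempty, and put $s=J(m-1)$. For $x\in Z$ and $k\in\mathbb Z$, define

$$
\begin{aligned}
n_k(x)&=|Z\cap B(x,\theta^k)|,\\
Z_k(x)&=\{z\in Z:\theta^{k+1}<\|z-x\|\le\theta^k\},\\
F_k(x)&=\{p\in F(x):(1-q)\theta^{k+1}<\|p-x\|\le(1+q)\theta^k\}.
\end{aligned}
$$

The point $x\in F(x)$ belongs to no $F_k(x)$. For any other $p\in F(x)$, the admissible $k$ lie in a half-open interval of length $1+\log\Lambda/\log(1/\theta)$. Thus

$$\sum_k|F_k(x)|\le s. \tag{3.6}$$

A point $p\in F(x)$ serving $z\in Z_k(x)$ from $x$ belongs to $F_k(x)$. Hence, by (3.3), the balls $B(p,q\theta^k)$ with $p\in F_k(x)$ cover $Z_k(x)$. In particular, at most $s$ of the sets $Z_k(x)$ are nonempty.

Let $W$ be the intersection of $Z$ with one of these balls. Order $W$ uniformly at random, and retain each point which precedes all other points of $W$ within distance $\theta^{k+1}$ of it. The retained points have mutual distances greater than $\theta^{k+1}$, so there are at most $\ell$ of them. A point $z\in W$ is retained with probability at least $1/n_{k+1}(z)$. Therefore $\sum_{z\in W}1/n_{k+1}(z)\le\ell$; this is the Caro–Wei argument [2]. It follows that

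$$\sum_{z\in Z_k(x)}\frac1{n_{k+1}(z)}\le\ell\,|F_k(x)|. \tag{3.7}$$

Now $z\in Z_k(x)$ if and only if $x\in Z_k(z)$. Summing (3.7) over $x$ and $k$, and using (3.6), we obtain

$$\sum_{z\in Z}\sum_ka_k(z)\le\ell s|Z|,\qquad a_k(z):=\frac{|Z_k(z)|}{n_{k+1}(z)}=\frac{n_k(z)}{n_{k+1}(z)}-1.$$

Choose $z$ with $\sum_ka_k(z)\le\ell s$. At most $s$ terms of this sum are nonzero. Telescoping and the arithmetic–geometric mean inequality give

$$|Z|=\prod_k(1+a_k(z))\le(1+\ell)^s .$$

Since $Z$ was arbitrary, the lemma follows. $\square$

We now state the main result.

**Theorem 3.1.** *Let Assumption 2.1 and (2.3) hold. Then the solution set $S$ of (2.1) is nonempty and compact, and the following statements hold.*

(a) *A solution $u$ is the only solution if and only if (2.1) holds at $u$ for every $w\in T(u)$ and every $y\in V(u)$.*

(b) *If $q<1/3$, then, with the convention $2^{-\infty}=0$,*

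$$\sum_{u\in S}2^{-|V(u)|}\le\frac12. \tag{3.8}$$

*Suppose in addition that $|V(u)|\le m<\infty$ for all $u\in H$. Then:*

(c) *If $q<1/3$, then $|S|\le2^{m-1}$.*

(d) *If $q<1/\sqrt2$, then $|S|\le C_q^{\,m-1}$, where $C_q$ depends only on $q$.*

(e) *For every $q<1$,*

$$|S|\le(1+m^j)^{2(m-1)},\qquad j=\left\lfloor\frac{\log(2\Lambda)}{\log(1/q)}\right\rfloor .$$

(f) *For every $q<1$, if $m\le2$, then $|S|\le m$.*

*Proof.* Existence and compactness are contained in Lemma 3.2.

(a) *Uniqueness.* By Lemma 3.1, the stated condition means that $F(u)=\{u\}$. If this holds, (3.3) gives $\|z-u\|\le q\|z-u\|$ for every $z\in S$, so $S=\{u\}$. Conversely, let $p\in F(u)$ with $p\ne u$. Lemma 3.2 provides $z\in S$ with $\|z-p\|\le q\|z-u\|$, and this forces $z\ne u$.

In particular, $|S|=1$ when $m=1$. We may therefore assume $m\ge2$ in (d)–(f).

(b), (c) *The range $q<1/3$.* For a finite set $Z\subset S$ and $x\in Z$, let $c(x,Z)$ be the least number of points of $H$ needed to serve all of $Z$ from $x$. This number is nondecreasing in $Z$, and $1\le c(x,Z)\le|V(x)|$ by (3.3). It suffices to prove, by induction on $|Z|$, that

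$$\omega(Z):=\sum_{x\in Z}2^{-c(x,Z)}\le\frac12 .$$

This is clear for $|Z|=1$. Otherwise, let $a,b$ be a closest pair of distinct points of $Z$. If one point served both $b$ and some $z\in Z\setminus\{b\}$ from $a$, we would have

$$\|z-b\|\le q(\|z-a\|+\|b-a\|)\le q(\|z-b\|+2\|b-a\|)\le3q\|z-b\|,$$

which is impossible. Hence $c(a,Z)\ge c(a,Z\setminus\{b\})+1$. In the same way, $c(b,Z)\ge c(b,Z\setminus\{a\})+1$. Using monotonicity of $c$ for the remaining points, we obtain

$$\omega(Z)\le\tfrac12\,\omega(Z\setminus\{a\})+\tfrac12\,\omega(Z\setminus\{b\})\le\tfrac12 .$$

This proves (3.8), and (c) follows at once.

(d) *The range $q<1/\sqrt2$.* Take $\theta^2=(1+2q^2)/2<1$. If $z_1,\dots,z_n\in B(p,qr)$ have mutual distances greater than $\theta r$, then

$$n(n-1)\theta^2r^2\le\sum_{i,l}\|z_i-z_l\|^2\le2n\sum_i\|z_i-p\|^2\le2n^2q^2r^2 .$$

Thus $n\le\ell:=(1+2q^2)/(1-2q^2)$. Lemma 3.3 gives (d) with $C_q=\bigl(2/(1-2q^2)\bigr)^J$.

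(e) *The general bound.* Take $\theta=1/\Lambda$, so that $J=2$. Applying (3.4) $j$ times, we cover $S\cap B(p,qr)$ by at most $m^j$ balls of radius $q^{j+1}r$. Each has diameter $2q^{j+1}r<\theta r$. Hence Lemma 3.3 applies with $\ell=m^j$.

(f) *Two values.* Suppose that $z_1,z_2,z_3$ are distinct solutions, and let $D$ be their convex hull. If $F(x)=\{p\}$ at a convex combination $x=\sum\lambda_iz_i$, then (3.3) gives

$$\sum\lambda_i\|z_i-x\|^2\le\sum\lambda_i\|z_i-p\|^2\le q^2\sum\lambda_i\|z_i-x\|^2 .$$

So $x$ is one of the $z_i$ and $F(x)=\{x\}$, contrary to (a). Thus $F$ has exactly two values at every point of $D$.

We now use the usual splitting argument, compare [17]. Let $x\in D$, $F(x)=\{p_1,p_2\}$ and $s=\|p_1-p_2\|$. For $x'\in D$ with $\|x'-x\|<s/4$, the set $F(x')$ has exactly one point $f_i(x')$ within $s/4$ of $p_i$. For two such points $x',x''$,

$$\|f_1(x')-f_2(x'')\|\ge s/2>q\|x'-x''\|.$$

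Hence both local branches $f_i$ are $q$-Lipschitz. The graph of $F|_D$ is therefore a two-sheeted covering of the convex set $D$, and so is trivial. Its two sheets define locally $q$-Lipschitz maps on $D$, which are $q$-Lipschitz by convexity. Each has at most one fixed point, a contradiction. $\square$

## 4. Sharpness of the bounds.

Fix any positive constants with $\alpha\le L=\beta\mu$ and $\sigma\le\delta$ which satisfy (2.3). We show that the bounds of Section 3 are sharp, in the sense of (1.1), for each such choice. The first step is a converse to Lemma 3.1.

**Lemma 4.1.** *Let $F_0:E\to C(E)$ be a $q$-contraction of a real Hilbert space $E\ne\{0\}$. There is a problem (2.1) on $H=E\times E$, with the prescribed constants, whose solutions correspond bijectively to the fixed points of $F_0$. Every value of $V$ is a rescaled value of $F_0$, and $|V(u)|=|F_0(x)|$ when $u$ corresponds to $x$.*

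*Proof.* Identify $H$ with the complexification $E+iE$, keeping the real inner product. Put

$$a=\alpha+i\sqrt{L^2-\alpha^2},\qquad b=\frac{\sigma-i\sqrt{\delta^2-\sigma^2}}{\delta}.$$

Then $|a|=L$, $|b|=1$ and $\operatorname{Re}(a\bar b)=\kappa$. Define $K=E$, $N(w,y)=\beta w-\eta y$ and

$$g(u)=\delta bu,\qquad T(u)=\{au/\beta\},\qquad V(u)=\frac\kappa\eta F_0(\operatorname{Re}(bu)).$$

Assumption 2.1 holds with the prescribed constants. We have $g(u)\in K$ exactly when $u=\bar bx$ with $x\in E$. Since $K$ is a subspace, (2.1) then says that $\operatorname{Re}N(w,y)=\kappa x-\eta y=0$ for some $y\in V(u)$. This means that $x\in F_0(x)$. $\square$

Let $E$ be a Euclidean space. A finite nonempty family $\mathcal F$ of $q$-Lipschitz maps $E\to E$ is called an *$m$-family* if

- each member vanishes outside a bounded set;
- different members have different fixed points;
- the set $\mathcal F(x)=\{f(x):f\in\mathcal F\}$ has at most $m$ points for every $x$.

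The map $x\mapsto\mathcal F(x)$ is then a $q$-contraction with exactly $|\mathcal F|$ fixed points. The zero map alone forms a $1$-family. Larger families are built by substitution.

**Lemma 4.2.** *Let $z_1,\dots,z_k\in E$ be distinct, where $2\le k\le m$. Let $p_{ij}\in E$, $1\le i,j\le k$, satisfy*

$$p_{ii}=z_i,\qquad\|p_{ij}-p_{lj}\|<q\|z_i-z_l\|\quad(i\ne l). \tag{4.1}$$

*Put $c_i=|\{p_{ij}:j\ne i\}|$, and let $\mathcal G_i$ be an $(m-c_i)$-family for each $i$. Then there is an $m$-family $\mathcal F$ whose members correspond bijectively to the pairs $(i,h)$ with $h\in\mathcal G_i$. If $z$ is the fixed point of the member corresponding to $(i,h)$ and $x$ is the fixed point of $h$, then $|\mathcal F(z)|\le c_i+|\mathcal G_i(x)|$.*

*Proof.* Choose $r>0$ so small and $R$ so large that the balls $B_i=B(z_i,r)$ are disjoint and lie in $\{\|x\|<R\}$. By (4.1), we can also arrange that, for each $j$, the map equal to $p_{ij}$ on $B_i$ for all $i$, and to $0$ on $\{\|x\|\ge R\}$, is $q$-Lipschitz. Extend it by Lemma 2.3 to a $q$-Lipschitz map $f_j$ on $E$.

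Replace every $h$ by $\varepsilon h(\cdot/\varepsilon)$, with one small $\varepsilon>0$. We may then assume that all members of all $\mathcal G_j$ vanish for $\|x\|\ge r$. Their fixed points have norm less than $r$. Define

$$f_{j,h}(x)=f_j(x)+h(x-z_j),\qquad h\in\mathcal G_j .$$

This map equals $z_j+h(x-z_j)$ on $B_j$, and equals $f_j$ outside the interior of $B_j$. Splitting a segment where it crosses the boundary of $B_j$ shows that it is $q$-Lipschitz. Its fixed point is $z_j$ plus the fixed point of $h$, so all these fixed points are distinct.

Outside the balls $B_i$, the new family has at most $k\le m$ values. At $x\in B_i$, its values are the points of $z_i+\mathcal G_i(x-z_i)$ and the $c_i$ points $p_{ij}$ with $j\ne i$. This proves both cardinality bounds. $\square$

**Theorem 4.1.** *For the constants fixed above and every $m\ge1$, there are problems (2.1) satisfying Assumption 2.1, with $|V(u)|\le m$ for all $u$, which have exactly*

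(a) *$2^{m-1}$ solutions, with $H=\mathbb R^2$;*

(b) *$P_m$ solutions, with $H=\mathbb R^2$, provided that $q>1/3$, where $P_1=1$, $P_2=2$ and $P_m=2P_{m-1}+P_{m-2}$;*

(c) *$m!$ solutions, with $H=\mathbb R^{2m}$, provided that $q\ge1/\sqrt2$.*

*Moreover, if positive integers $m_1,\dots,m_n$ satisfy $\sum_i2^{-m_i}\le1/2$, there is a problem on $\mathbb R^2$ with these constants and exactly $n$ solutions $u_1,\dots,u_n$, such that $|V(u_i)|\le m_i$ for each $i$.*

*Proof.* By Lemma 4.1, it suffices to construct the corresponding families.

(a) Take $E=\mathbb R$, $k=2$, $(z_1,z_2)=(0,1)$ and $p_{ij}=z_j$. Then (4.1) holds and $c_1=c_2=1$. Thus two $(m-1)$-families combine into an $m$-family, and induction gives $2^{m-1}$ members.

(b) Take $E=\mathbb R$, $k=3$, $(z_1,z_2,z_3)=(-1,0,1)$ and

$$(p_{ij})=\begin{pmatrix}-1&1/3&1/3\\-2/3&0&2/3\\-1/3&-1/3&1\end{pmatrix}.$$

We have $|p_{ij}-p_{lj}|=|z_i-z_l|/3$, so (4.1) holds. Also $(c_1,c_2,c_3)=(1,2,1)$. For $m\ge3$, Lemma 4.2 therefore combines two $(m-1)$-families and one $(m-2)$-family into an $m$-family. The cases $m=1,2$ come from (a).

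(c) Take $E=\mathbb R^m$. For $2\le k\le m$, let $z_1,\dots,z_k$ be the vertices of a regular simplex centred at $0$, with $\|z_i\|=1$. Put $p_{ii}=z_i$, and $p_{ij}=0$ for $j\ne i$. For $i\ne l$,

$$\|p_{ij}-p_{lj}\|\le1<q\sqrt{\frac{2k}{k-1}}=q\|z_i-z_l\|,$$

and every $c_i$ equals $1$. Thus $k$ copies of a $(k-1)$-family combine into a $k$-family. Induction on $k$ gives $m!$ members.

For the last assertion, Kraft's theorem [3] states that $\sum_i2^{-(m_i-1)}\le1$ ensures the existence of a rooted binary tree with $n$ leaves at depths $m_i-1$. Suppress the nodes with only one child, and put the family $\{0\}$ at each leaf. At each internal node, combine the two families below it as in (a). Each step increases the number of values at a fixed point by at most one, so the final number at the $i$-th fixed point is at most $m_i$. $\square$

We have $P_m>2^{m-1}$ for $m\ge3$, and $\log m!\sim m\log m$. Hence Theorems 3.1 and 4.1 prove (1.1), as well as $\nu(1,q)=1$ and $\nu(2,q)=2$. By Lemma 4.1, the upper bounds also hold for the fixed points of any $q$-contraction of a Hilbert space. The last assertion of Theorem 4.1 shows that the Kraft inequality (3.8) is best possible.

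**Remark 4.1.** Superexponential growth requires unbounded dimension. If $\dim H=d<\infty$, a comparison of volumes gives $\ell\le(1+2q/\theta)^d$ in Lemma 3.3. The number of solutions is then at most exponential in $m$ for every fixed $d$ and $q<1$.

## 5. Iterative Algorithms.

Algorithm 4.1 of [12] follows one selection of $V$ and approximates one solution. Lemma 3.2 allows us to approximate all solutions by following every selection and discarding points with a large residual. Evaluating $F(x)$ means solving the strongly monotone problem (3.1) for each $y\in V(x)$. We assume that this is done exactly.

**Algorithm 5.1.** Given $x_0\in H$, put $X_0=\{x_0\}$ and

$$r_n=\frac{q^n}{1-q}\max_{p\in F(x_0)}\|p-x_0\|.$$

For $n=0,1,2,\dots$, compute

$$X_{n+1}=\Bigl\{p\in\bigcup_{x\in X_n}F(x):\ d(p,F(p))\le(1+q)r_{n+1}\Bigr\}.$$

The sets $X_n$ are compact, and they are finite when $V$ has finite values.

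**Theorem 5.1.** *Under Assumption 2.1 and (2.3), the sets $X_n$ are nonempty and $M(X_n,S)\le\Lambda r_n$ for all $n$.*

*Proof.* Let $z\in S$. We show by induction that some $x\in X_n$ satisfies $\|z-x\|\le r_n$. For $n=0$, this is (3.5). Given such an $x$, (3.3) provides $p\in F(x)$ with $\|z-p\|\le r_{n+1}$. Since

$$d(p,F(p))\le\|p-z\|+M(F(z),F(p))\le(1+q)r_{n+1},$$

we have $p\in X_{n+1}$.

Conversely, every $x\in X_n$ has some $p\in F(x)$ with $\|p-x\|\le(1+q)r_n$. By Lemma 3.2, there is $z\in S$ with

$$\|z-x\|\le q\|z-x\|+\|p-x\|.$$

Hence $\|z-x\|\le\Lambda r_n$. $\square$

**Remark 5.1.** For $q\ge1/3$ and $m\ge3$, we have not determined $\nu(m,q)$ exactly, but only the order of growth of its logarithm. In particular, we do not know whether $\nu(m,1/3)=2^{m-1}$.
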